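\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{Minimax Optimal $Q$ Learning without Coverage:\\ A Sharp Tail Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning a Markov decision process (MDP) from one trajectory is usually analyzed under the assumption that the trajectory covers the state space. Under such an assumption, Zhao and Lai \cite{zhao} obtained the regression rate $\tilde O(T^{-1/(d+2)})$ on both bounded and unbounded subsets of $\mathbb{R}^d$. We determine when this rate survives without coverage. We consider Lipschitz MDPs in which every action is taken with probability at least $\pi_0$ and the states satisfy $\Prob(\norm{S_t}>\rho)\le\tau(\rho)$. We show that the minimax rate is $T^{-1/(d+2)}$ for every discount factor $\gamma$ \emph{if and only if} $\rho^{-d}\ln(1/\tau(\rho))\to\infty$. In particular, a bounded state space needs no coverage assumption. Below the threshold, the discount factor enters the exponent. With $\theta=\ln\gamma/\ln\pi_0$, the minimax exponent is $\min\{\frac1{d+2},\theta\}$ for tails $e^{-\rho^\alpha}$ with $\alpha<d$, and $\min\{\frac1{d+2},\frac{\theta p}{p+d}\}$ for tails $\rho^{-p}$ with $p>1$. These results hold both for estimating the optimal $Q$ function and for learning a policy. One multiscale neighbor averaging method attains all of these rates, and it needs no ergodicity when the error is averaged over the visited states. We also analyze an online version.
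\end{abstract}

\section{Introduction}

A Lipschitz function of $d$ variables can be learned from $T$ independent samples with error of order $T^{-1/(d+2)}$, and a moment condition preserves this rate on an unbounded domain \cite{stone,kohler}. Rarely sampled regions are estimated poorly, but they carry little weight. This reasoning fails in a Markov decision process (MDP). The value of a frequently visited state depends on where the optimal policy leads, which may be a region that the data almost never reach.

Recently, Zhao and Lai \cite{zhao}, improving on \cite{shah}, showed that nearest neighbor $Q$ learning attains the regression rate up to a logarithm. They also extended this result to unbounded state spaces, with the error weighted by the stationary distribution. Two problems remain. Firstly, their analysis bounds a multi-step transition density from below, uniformly over the starting state. This builds coverage and ergodicity into the model, and it fails even for a stable autoregression with Gaussian noise. Secondly, they remark that a weaker tail assumption may raise the sample complexity, but leave open when this happens and by how much.

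In this paper, we drop the lower bound on transitions. We assume only that each action has probability at least $\pi_0$ and that the visited states obey a tail bound $\tau$. The answer depends on how $\ln(1/\tau(\rho))$ compares with the \emph{volume} of a ball of radius $\rho$, as shown in Table \ref{tab}. Throughout,
\[
\theta=\frac{\ln\gamma}{\ln\pi_0}.
\]

\begin{table}[h]
\centering
\caption{Exponent $a$ of the minimax rate $T^{-a+o(1)}$. The constant $\beta\in(0,1]$ does not depend on $\gamma$.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l}
\hline
Tail $\tau(\rho)$ & Exponent\\ \hline
bounded support, or $e^{-\rho^\alpha}$ with $\alpha>d$ & $\frac1{d+2}$\\
$e^{-\rho^d}$ & between $\min\{\frac1{d+2},\theta\}$ and $\min\{\frac1{d+2},\frac\theta\beta\}$\\
$e^{-\rho^\alpha}$ with $0<\alpha<d$ & $\min\{\frac1{d+2},\theta\}$\\
$\rho^{-p}$ with $p>1$ & $\min\{\frac1{d+2},\frac{\theta p}{p+d}\}$\\ \hline
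\end{tabular}
\end{table}

For example, let $\gamma=0.99$ and $\pi_0=0.05$. Gaussian tails are harmless on the line, where accuracy $\epsilon$ takes order $\epsilon^{-3}$ steps. In dimension three, bounded support gives $\epsilon^{-5}$, while Gaussian tails give about $\epsilon^{-298}$ in the worst case.

Our contributions are the following.
\begin{itemize}
\item We prove that exploration of actions implies coverage of states when the tail is lighter than every $e^{-\kappa\rho^d}$, or when the dynamics are strongly stable. The discounted occupancy of every policy then has a density, relative to the data distribution, with finite moments of all orders.
\item We give an offline method that attains the rates in Table \ref{tab} without knowing $\tau$ or $\pi_0$. The behavior policy may depend on the whole history, and the trajectory need not mix.
\item We show that the online version attains the same exponents for its prediction error, provided that $\tau(\rho)=O(\rho^{-2})$.
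\item We prove the corresponding lower bounds, and obtain a necessary and sufficient condition on $\tau$ for the regression rate (Theorem \ref{thm:main}).
\end{itemize}

\section{Related Work}

\textbf{Nonparametric $Q$ learning.} The closest work is \cite{zhao}, whose offline method solves an empirical Bellman equation on the whole trajectory. We keep that design and change the averaging rule. The rates in \cite{shah,zhao} rest on lower bounds for transition densities or on covering times. More recently, \cite{wang} analyzes a kernel method for an ergodic behavior chain. The work \cite{haussmann} allows adaptively collected data, but uses fresh batches with a density floor, which a single trajectory supplies under a minorization condition.

\textbf{Coverage conditions.} Fitted value iteration is classically analyzed through concentrability coefficients \cite{munos,antos}, and we use the same principle of propagating Bellman residuals. For policy evaluation on unbounded spaces, Mehrabi and Wager \cite{mehrabi} assume a polynomial tail for the occupancy ratio. Theorem \ref{thm:cover} derives such a tail from the dynamics. Hu and Wager \cite{hu} found minimax exponents for policy evaluation that depend on policy overlap and mixing time. Our $\theta$ is a discounted counterpart of their exponent. In \cite{xie}, the existence of a covering distribution is exploited by an optimistic learner. Our learner need not control the actions.

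\textbf{Random exploration.} Random actions imitate any policy for $n$ steps with probability at least $\pi_0^n$ \cite{kearns}, and combination locks show that this can be tight \cite{koenig}. Conditions under which simple exploration does better are studied in \cite{liu,dann}. Closest in spirit to Theorem \ref{thm:cover} is \cite{sekhari}, where random actions in a low-rank MDP have a cost exponential in the rank rather than in the horizon.

\textbf{Nonparametric tools.} Our estimator uses dyadic chaining \cite{kolmogorov,gaillard}, arranged so that it is nonexpansive in the sense of \cite{gordon}. One of our lower bounds uses moment matching \cite{lepski,cai}. To our knowledge, neither the tail threshold nor the coverage theorem behind it has appeared before.

\section{Preliminaries}

Consider an MDP $(\cS,\cA,P,r,\gamma)$, in which $\cS\subset\mathbb{R}^d$ is a Borel set, $2\le|\cA|<\infty$ and $0<\gamma<1$. Let $H=1/(1-\gamma)$, and let $\norm\cdot$ be the maximum norm. The learner observes $S_1,A_1,R_1,\ldots,S_T,A_T,R_T,S_{T+1}$, the beginning of an infinite trajectory, with $T\ge2$. Write $Z_t=(S_t,A_t)$, and let $\cF_t$ be the history up to and including $S_t$. Given $\cF_t$ and $A_t$, the next state has law $P(\cdot|Z_t)$, and $R_t=r(Z_t)+W_t$. For a function $v$ on $\cS$, define
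\[
Pv(s,a)=\int v(y)P(dy|s,a),\qquad \cT v=r+\gamma Pv,\qquad Mv(s)=\max_aPv(s,a).
\]
The optimal functions satisfy $Q^*=\cT V^*$ and $V^*=\max_aQ^*(\cdot,a)$. The value of a policy $\pi$ is $V^\pi$.

\begin{ass}\label{ass:main}
There are positive constants $L_r,\sigma,C_p$ and $\pi_0\le1/|\cA|$ such that

(a) $r$ takes values in $[0,1]$ and is $L_r$-Lipschitz in $s$;

(b) $\E[e^{\lambda W_t}|\cF_t,A_t]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$;

(c) $|Pv(s,a)-Pv(s',a)|\le C_p\norm{s-s'}\sup|v|$ for all bounded measurable $v$;

(d) $\Prob(A_t=a|\cF_t)\ge\pi_0$ for all $t$ and $a$.
\end{ass}

After rescaling, these conditions follow from Assumption 1 of \cite{zhao}. Condition (c) is Lipschitz continuity in total variation. Condition (d) allows, for instance, $\epsilon$-greedy play with respect to a changing estimate.

\begin{ass}\label{ass:tail}
$\Prob(\norm{S_t}>\rho)\le\tau(\rho)$ for all $t\ge1$ and $\rho\ge1$, in which $\tau$ is nonincreasing and tends to zero.
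\end{ass}

\begin{defi}
The tail $\tau$ is \emph{light} if $\rho^{-d}\ln(1/\tau(\rho))\to\infty$, with $\ln(1/0)=\infty$. It is \emph{regular with index} $p>1$ if $\tau(u\rho)\le C_\tau u^{-p}\tau(\rho)$ for some $C_\tau$ and all $u,\rho\ge1$. We also define
\[
m(x)=\inf_{\rho\ge1}\left\{\rho^d/x+\tau(\rho)\right\}.
\]
\end{defi}

The tail $\rho^{-p}$ is regular with index $p$, and $m(T)\asymp T^{-p/(p+d)}$. The tail $e^{-\rho^\alpha}$ is regular with every index, and $m(T)\asymp(\ln T)^{d/\alpha}/T$. The next assumption is optional, and serves as an alternative to lightness.

\begin{ass}\label{ass:drift}
(For strongly stable dynamics) There are a measurable $w\ge1$ and a nonincreasing $\phi:[0,\infty)\to(0,\infty)$ tending to zero, such that $Mw(s)\le\phi(\norm s)w(s)$ for all $s$, and $\E w(S_t)\le C_w$ for all $t$.
\end{ass}

For example, let $S_{t+1}$ be $F(S_t,A_t)$ plus nondegenerate Gaussian noise, with $S_1$ fixed. Suppose that $F$ is Lipschitz in $s$ and $\norm{F(s,a)}\le c\norm s+c'$ with $c<1$. Then Assumption \ref{ass:main}(c) holds, and Assumption \ref{ass:drift} holds with $w(s)=e^{\norm s}$ for every behavior policy. Assumption \ref{ass:tail} follows with an exponential tail.

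For an estimate $q$ and a learned stationary policy $\hat\pi$, the errors at a state are
\[
e_Q(s)=\max_a|q(s,a)-Q^*(s,a)|,\qquad e_\pi(s)=V^*(s)-V^{\hat\pi}(s).
\]
We average them over the visited states, using $\mu_T(f)=\frac1T\sum_{t\le T}f(S_t)$. To weight them by a stationary distribution, as in \cite{zhao}, we add the following condition.

\begin{ass}\label{ass:mix}
(For the stationary loss only) The behavior policy is stationary, the chain is stationary with law $\mu$, and $\mathrm{Var}(\mu_T(B))\le C_m\mu(B)/T$ for every Borel set $B$.
\end{ass}

A Doeblin condition or an $L^2$ spectral gap implies this variance bound. Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on $d$, $|\cA|$, $\gamma$, the constants and the functions $\tau,\phi$ in the assumptions, and the parameters $\zeta,\Lambda$ introduced later. They do not depend on $T$ or otherwise on the MDP.

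\section{Coverage of the State Space}

For a Borel set $B\subset\cS$, let $G_B$ be the unique bounded solution of
\begin{equation}\label{eq:G}
G_B=\one_B+\gamma MG_B.
\end{equation}
Thus $G_B(s)$ is the largest expected discounted time that any policy can spend in $B$ when started from $s$. We ask how large it can be when the behavior policy rarely visits $B$.

\begin{defi}
An exponent $\zeta\in(0,1)$ is \emph{admissible} if at least one of the following holds: $\zeta\le\theta$; Assumption \ref{ass:tail} holds with some light tail; Assumption \ref{ass:drift} holds.
\end{defi}

\begin{thm}\label{thm:cover}
Under Assumption \ref{ass:main}(c) and (d), suppose that every $S_t$ has law $\mu$. If $\zeta$ is admissible, then for every Borel set $B$,
\[
\mu(G_B)\le C\mu(B)^\zeta.
\]
\end{thm}

The proof is in Appendix \ref{app:cover}. The case $\zeta\le\theta$ is importance sampling. The main point is that in the other two cases \emph{every} $\zeta<1$ is allowed, whatever $\gamma$ and $\pi_0$ are. The idea is to keep only the steps along which $G_B$ strictly increases, at a cost of a factor $H$ per retained step. For a Lipschitz kernel on a bounded region, the probability of $n$ consecutive increases of any function decays faster than every exponential, like the powers of a Volterra operator. This absorbs both $H^n$ and $\pi_0^{-n}$. The decay sets in once $n$ exceeds a multiple of the volume of the region, which explains the threshold $\rho^d$.

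Let $\omega$ be the density with respect to $\mu$ of the normalized discounted occupancy of any policy started from $\mu$. Taking $B=\{\omega>x\}$ gives $\mu(\omega>x)\le Cx^{-1/(1-\zeta)}$. For light tails or strongly stable dynamics, $\omega$ therefore has moments of all orders, uniformly over policies.

\section{Offline Method}

Since the density of the data is unknown and may vanish, we average over neighbors at all scales. Let $h_\ell=2^{-\ell}$ and $\ell_T=\lfloor(\log_2T)/(d+2)\rfloor$. A \emph{cube} of level $\ell$ is a set $h_\ell(j+[0,1)^d)$ with $j\in\mathbb{Z}^d$. A \emph{cell} is the product of a cube and one action. The neighbors in a cell $U$ are $\cN(U)=\{t\le T:Z_t\in U\}$.

By Assumption \ref{ass:main}, for every measurable $v:\cS\to[0,H]$, the function $\cT v$ takes values in $[0,H]$ and is $L$-Lipschitz in $s$, with $L=L_r+C_pH$. The only parameter of the method is a number
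\[
\Lambda\ge H+3(L+1).
\]
Given $v$ and $z=(s,a)$, let $U_\ell$ be the level $\ell$ cell containing $z$. Starting from $u_{-1}=0$, compute for $\ell=0,\ldots,\ell_T$
\begin{equation}\label{eq:tree}
y_\ell=\frac1{|\cN(U_\ell)|}\sum_{t\in\cN(U_\ell)}\big[R_t+\gamma v(S_{t+1})\big],\qquad
u_\ell=\med(u_{\ell-1}-\Lambda h_\ell,\ y_\ell,\ u_{\ell-1}+\Lambda h_\ell),
\end{equation}
in which $\med$ is the median of three numbers. If $\cN(U_\ell)$ is empty, set $u_\ell=u_{\ell-1}$. Finally, let $\hat\cT v(z)=\med(0,u_{\ell_T},H)$. A smaller neighborhood may thus correct the estimate, but only by an amount proportional to its size.

\begin{algorithm}[h]
\caption{Multiscale Neighbor $Q$ Learning: Offline Method}\label{alg}
Input: the trajectory, $\gamma$ and $\Lambda$\;
Set $q^{(0)}=0$\;
For $i=0,1,\ldots$, set $q^{(i+1)}=\hat\cT\big(\max_aq^{(i)}(\cdot,a)\big)$\;
Output: $q=\lim_iq^{(i)}$ and a policy $\hat\pi$ that is greedy for $q$\;
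\end{algorithm}

Averages and medians are monotone and nonexpansive in the supremum norm. Hence $\hat\cT$ is a monotone $\gamma$-contraction, and the iteration converges geometrically. Once the cells are indexed, one iteration takes $O(|\cA|T\ln T)$ operations.

\begin{thm}\label{thm:offline}
Under Assumptions \ref{ass:main} and \ref{ass:tail}, the risk $\cR=\E\mu_T(e_Q+e_\pi)$ of Algorithm \ref{alg} is bounded as follows.

(a) If $\tau$ is light, or if $\tau$ is regular and Assumption \ref{ass:drift} holds, then
\[
\cR\le CT^{-\frac1{d+2}}.
\]

(b) If $\tau$ is regular with index $p$, then
\[
\cR\le CT^{-\min\left\{\frac1{d+2},\frac{\theta p}{p+d}\right\}},
\]
with an extra factor $\ln T$ when the two exponents are equal. If moreover $\theta<1/(d+2)$, then $\cR\le Cm(T)^\theta$.

If Assumption \ref{ass:mix} also holds, the same bounds apply to $\E\mu(e_Q+e_\pi)$.
\end{thm}

The proof is in Appendix \ref{app:offline}. On a bounded state space, part (a) holds under Assumption \ref{ass:main} alone.

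\section{Online Method}

An online learner must predict at $S_t$ before it sees what happens there. Let $q_t$ be the output of Algorithm \ref{alg} on the first $t-1$ transitions, with the depth $\ell_T$ unchanged. The action $A_t$ may depend on $q_t$ in any way that respects Assumption \ref{ass:main}(d).

\begin{thm}\label{thm:online}
Under Assumptions \ref{ass:main} and \ref{ass:tail}, suppose that $\tau(\rho)=O(\rho^{-p})$ with $p\ge2$. If $\zeta$ is admissible, then
\[
\frac1T\sum_{t=1}^T\E\max_a|q_t(S_t,a)-Q^*(S_t,a)|\le CT^{-\min\left\{\frac1{d+2},\frac{\zeta p}{p+d}\right\}}\ln^5T.
\]
\end{thm}

The proof is in Appendix \ref{app:online}. For a light tail, or under Assumption \ref{ass:drift}, taking $\zeta$ close to one gives $\tilde O(T^{-1/(d+2)})$. The theorem does not follow directly from Theorem \ref{thm:offline}, because without mixing the next state need not resemble the earlier ones.

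\section{Minimax Lower Bounds}

Fix $\gamma$, $\tau$ and the constants in Assumption \ref{ass:main}. Let $\cR_Q(T)$ and $\cR_\pi(T)$ be the minimax values of $\E\mu_T(e_Q)$ and $\E\mu_T(e_\pi)$ over all MDPs on $\mathbb{R}^d$, initial laws and behavior policies satisfying Assumptions \ref{ass:main} and \ref{ass:tail}. Both theorems below remain true if $\mu_T$ is replaced by $\mu$ and Assumption \ref{ass:mix} is added with any $C_m\ge3$.

\begin{thm}\label{thm:lower}
(a) For every $\tau$, both risks are at least $cT^{-1/(d+2)}$.

(b) If $\ln(1/\tau(\rho))=O(\rho^d)$, then there is $\beta\in(0,1]$, independent of $\gamma$, such that for all large $T$,
\[
\cR_\pi(T)\ge c\,m(T)^{\theta/\beta},\qquad \cR_Q(T)\ge c\,m(T)^{\theta/\beta}/\ln T.
\]
If $\ln(1/\tau(\rho))=o(\rho^d)$, one can take $\beta=1$.

(c) If $\tau$ is not light, then there is $C_0$, independent of $\gamma$, such that for each $\gamma\ge1/2$ both risks are at least $cT^{-C_0/\ln H}$ for infinitely many $T$.
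\end{thm}

The proof is in Appendix \ref{app:lower}. It packs a combination lock with $n$ stages into a ball of radius $O(n^{1/d})$. The hard chains mix in constant time, and their transition kernels may be revealed to the learner. Combining the bounds gives our main result.

\begin{thm}\label{thm:main}
The following statements are equivalent.

(i) $\rho^{-d}\ln(1/\tau(\rho))\to\infty$.

(ii) For every $\gamma\in(0,1)$, $\cR_Q(T)\asymp\cR_\pi(T)\asymp T^{-1/(d+2)}$.

(iii) There is $a>0$ such that, for every $\gamma\in(0,1)$, at least one of the two risks is $O(T^{-a})$.
\end{thm}
\begin{proof}
Theorems \ref{thm:offline}(a) and \ref{thm:lower}(a) show that (i) implies (ii), which implies (iii). If (i) fails, then Theorem \ref{thm:lower}(c) contradicts (iii) for $\gamma$ close to one.
\end{proof}

The last three rows of Table \ref{tab} follow from Theorems \ref{thm:offline}(b) and \ref{thm:lower}(a),(b). In the last two rows, the bounds on $\cR_\pi$ match up to constants whenever the two terms in the minimum differ. For instance, if $\tau(\rho)=e^{-\rho^\alpha}$ with $\alpha<d$, then
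\[
\cR_\pi(T)\asymp
\begin{cases}
T^{-1/(d+2)}&\text{if }\gamma^{d+2}<\pi_0,\\
\big((\ln T)^{d/\alpha}/T\big)^\theta&\text{if }\gamma^{d+2}>\pi_0.
\end{cases}
\]

\section{Discussion}

\subsection{Comparison with \cite{zhao}}
\begin{itemize}
\item Assumptions. We use no lower bound on transitions and no condition on the shape of $\cS$. The first moment condition in \cite{zhao} corresponds to $p=1$, just outside our range. Our lower bounds concern a class without their coverage condition and with a weaker Lipschitz condition, so they do not contradict the results there.
\item Guarantees. We bound the value of the learned policy as well as the error of $q$, and the regression rate carries no logarithm. On bounded spaces, \cite{zhao} controls the supremum error, which is impossible when some states are never visited.
\item Computation. The online method of \cite{zhao} computes each target once. Ours solves the empirical Bellman equation again at every step, and is more expensive.
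\end{itemize}

\subsection{Remaining gaps}
Our results describe the dependence on $T$ at a fixed $\gamma$. The constants can be very large. Some exponential dependence is unavoidable, since a ball of radius $\rho$ holds a lock with order $\rho^d$ stages. We have not determined the exact exponent for the critical tail $e^{-\rho^d}$. In the slow regime, a factor $\ln T$ separates the bounds on $\cR_Q$.

\section{Conclusion}
We have characterized the tails for which one exploratory trajectory suffices to learn a Lipschitz MDP at the regression rate for all discount factors. When $\ln(1/\tau(\rho))$ grows faster than volume, random actions supply all the coverage that is needed. Otherwise, no polynomial rate holds for all discount factors, and for the standard tails heavier than the critical one we have found the exact exponent.

\appendices

\section{Auxiliary Lemmas}

The operator $M$ is monotone and sublinear, and $\pi_0\le1/2$. For a fixed function $f\ge0$, Assumption \ref{ass:main}(d) gives
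\begin{equation}\label{eq:is}
\E[f(S_{t+1})|\cF_t]\ge\pi_0Mf(S_t),\qquad\text{hence}\qquad\E M^nf(S_t)\le\pi_0^{-n}\E f(S_{t+n}).
\end{equation}
For $v:\cS\to[0,H]$, define the noise in the target by
\[
\xi_t(v)=R_t+\gamma v(S_{t+1})-\cT v(Z_t)=W_t+\gamma[v(S_{t+1})-Pv(Z_t)].
\]
By Hoeffding's lemma and H\"older's inequality, it is subgaussian with parameter $\sigma_1^2=(\sigma+H)^2$ given $\cF_t$ and $A_t$. The first lemma collects two standard maximal inequalities.

\begin{lem}\label{lem:max}
Let $i$ range over a deterministic set with at most $e^J$ elements.

(a) Let $X^i_t\in[0,1]$ be adapted to a filtration $(\mathcal{G}_t)$, and let $\bar X_t^i=\E[X_t^i|\mathcal{G}_{t-1}]$. For $0<\lambda\le1$,
\[
\E\max_i\sum_{t\le T}\big[\bar X_t^i-(1+\lambda)X_t^i\big]\le2J/\lambda.
\]

(b) Let $\chi_t^i\in\{0,\pm1\}$ and $v_t^i:\cS\to[0,H]$ be determined by $(i,t,Z_t)$. For $h>0$,
\[
\E\max_i\sum_{t\le T}\big[\chi_t^i\xi_t(v_t^i)-h|\chi_t^i|/4\big]\le2\sigma_1^2J/h.
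\]
\end{lem}
\begin{proof}
If $\E e^{Y_i}\le1$ for all $i$, then $\E\max_iY_i\le J$ by Jensen's inequality. In (a), let $Y_i$ be the sum multiplied by $\lambda/(1+\lambda)$. Then $\E e^{Y_i}\le1$, because $\E[e^{-\lambda X_t^i}|\mathcal{G}_{t-1}]\le\exp(-(1-e^{-\lambda})\bar X_t^i)$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. In (b), multiply the sum by $h/(2\sigma_1^2)$ and use the subgaussian bound.
\end{proof}

The next lemma extends \eqref{eq:is} to sets that depend on the whole trajectory. For $B\subset\cS\times\cA$, let $\bar B$ be its projection onto $\cS$.

\begin{lem}\label{lem:random}
Let $(B_t)_{t\le T}$ be a random sequence of Borel subsets of $\cS\times\cA$, taking values in a deterministic family of at most $e^J$ sequences, with $J\ge1$. Then for all $n\ge0$,
\[
\E\sum_{t\le T}M^n\one_{\bar B_t}(S_t)\le C\pi_0^{-n}\Big(J+\E\sum_{t\le T-n}\one_{B_t}(Z_{t+n})\Big).
\]
\end{lem}
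\begin{proof}
The terms with $t>T-n$ contribute at most $n\le\pi_0^{-n}$. For $0\le j\le n$, define
\[
x_{-1}=\E\sum_{t\le T-n}\one_{B_t}(Z_{t+n}),\qquad x_j=\E\sum_{t\le T-n}M^j\one_{\bar B_t}(S_{t+n-j}).
\]
For each fixed member of the family, \eqref{eq:is} applies, and $\Prob(Z_{t+n}\in B_t|\cF_{t+n})\ge\pi_0\one_{\bar B_t}(S_{t+n})$. Lemma \ref{lem:max}(a) with $\lambda_j=(j+1)^{-2}$ therefore gives $\pi_0x_j\le(1+\lambda_j)x_{j-1}+2J/\lambda_j$. Multiply by $\pi_0^j$ and iterate. Since $\prod_j(1+\lambda_j)$ and $\sum_j\pi_0^j/\lambda_j$ are finite, we get $\pi_0^{n+1}x_n\le C(x_{-1}+J)$.
\end{proof}

Call a level $\ell$ cell $U$ \emph{bad for $v$} if
\[
\Big|\sum_{t\in\cN(U)}\xi_t(v)\Big|\ge h_\ell|\cN(U)|.
\]
In particular, a cell without samples is bad.

\begin{lem}\label{lem:tree}
Let $v:\cS\to[0,H]$, and let $B_\ell$ contain all level $\ell$ cells that are bad for $v$. Define
\begin{equation}\label{eq:b}
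b=4\Lambda\Big(h_{\ell_T}+\sum_{\ell\le\ell_T}h_\ell\one_{\bar B_\ell}\Big),\qquad
\Gamma=4\Lambda\Big(Hh_{\ell_T}+\sum_{\ell\le\ell_T}h_\ell G_{\bar B_\ell}\Big).
\end{equation}
Then $|\hat\cT v-\cT v|(s,a)\le b(s)$ for all $s,a$, and $\Gamma\ge b+\gamma M\Gamma$.
\end{lem}
\begin{proof}
Suppose that none of the cells $U_0,\ldots,U_\ell$ containing $z$ is bad. Then $|y_j-\cT v(z)|\le(L+1)h_j$ for $j\le\ell$. Hence $|y_0|\le\Lambda$ and $|y_j-y_{j-1}|\le\Lambda h_j$ for $1\le j\le\ell$, so $u_\ell=y_\ell$. Later levels move the estimate by at most $\Lambda h_\ell$ in total, and the error is at most $2\Lambda h_\ell$. Apply this at the level before the first bad one, or at $\ell_T$ if there is none. If $U_0$ is bad, the error is at most $H\le\Lambda$. The last claim follows from \eqref{eq:G} and sublinearity.
\end{proof}

\section{Proof of Theorem \ref{thm:cover}}\label{app:cover}

For a deterministic stationary policy $\pi$ and a bounded measurable $f$, define the kernel
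\[
K(s,dy)=\one\{f(y)>f(s)\}\,P(dy|s,\pi(s)).
\]
Then $K^n1(s)$ is the probability that $f$ increases in each of the first $n$ steps from $s$.

\begin{lem}\label{lem:ascent}
Suppose that $\tau$ is light or that Assumption \ref{ass:drift} holds. There are measurable functions $\Psi_n$, independent of $\pi$ and $f$, and numbers $\psi_n$ with $\psi_n^{1/n}\to0$, such that $K^n1\le\Psi_n$ and $\E\Psi_n(S_t)\le\psi_n$ for all $t$ and $n$.
\end{lem}
\begin{proof}
Fix $\eta\in(0,1/2)$ and $\rho\ge1$. Take an $\eta/C_p$-net of $\{s\in\cS:\norm s\le\rho\}$, and let $\nu$ be the sum of $P(\cdot|x,a)$ over all net points $x$ and actions $a$. The net can be chosen so that the total mass satisfies $|\nu|\le C_\eta\rho^d$. Define
\[
F(s)=\nu\{y:f(y)>f(s)\},\qquad g=e^{F/\eta}.
\]
Then $1\le g\le e^{|\nu|/\eta}$, and $g(y)\le g(s)$ whenever $f(y)>f(s)$. In particular $Kg\le g$ everywhere. If $\norm s\le\rho$, Assumption \ref{ass:main}(c) gives the stronger bound
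\[
Kg(s)\le\int_{f(y)>f(s)}e^{F(y)/\eta}\nu(dy)+\eta g(s)\le\int_0^{F(s)}e^{u/\eta}du+\eta g(s)\le2\eta g(s).
\]
For the second step, pass to the nonincreasing rearrangement $f^*$ of $f$ on $(0,|\nu|)$, and note that the set $\{f^*>f^*(u)\}$ has length at most $u$.

Let $X_0=s,X_1,\ldots$ be the chain under $\pi$, and let $N_n$ count the $j<n$ with $\norm{X_j}\le\rho$. The two bounds on $Kg$ show that $\one\{f(X_0)<\cdots<f(X_n)\}\,g(X_n)(2\eta)^{-N_n}$ is a supermartingale. Therefore
\begin{equation}\label{eq:ascent}
K^n1(s)\le(2\eta)^{n/2}e^{C_\eta\rho^d/\eta}+\Prob(N_n<n/2).
\end{equation}

\textbf{Case 1: $\tau$ is light.} The last term is at most $\sum_{j<n}M^j\one_{\{\norm\cdot>\rho\}}(s)$. By \eqref{eq:is}, its expectation at $s=S_t$ is at most $n\pi_0^{-n}\tau(\rho)$. For large $n$, take $\rho^d=\eta n/C_\eta$. The expectation of the resulting bound is at most
\[
(2e^2\eta)^{n/2}+n\pi_0^{-n}\tau\big((\eta n/C_\eta)^{1/d}\big).
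\]
By lightness, the upper limit of its $n$-th root is at most $e\sqrt{2\eta}$.

\textbf{Case 2: Assumption \ref{ass:drift} holds.} The process $w(X_n)/\prod_{j<n}\phi(\norm{X_j})$ is a supermartingale. Thus the last term of \eqref{eq:ascent} is at most $w(s)(\phi(0)\phi(\rho))^{n/2}$. For fixed $\rho$, the $n$-th root of the expected bound has upper limit at most $\max\{2\eta,\phi(0)\phi(\rho)\}^{1/2}$.

In both cases the upper limit can be made arbitrarily small. For each $n$, choose $\eta$ and $\rho$ to minimize the bound on the expectation up to a factor two. This defines $\Psi_n$ and $\psi_n$.
\end{proof}

\begin{lem}\label{lem:cover}
Let $\zeta$ be admissible, and let $B_1,\ldots,B_T\subset\cS$ be random Borel sets with finitely many possible values. If
\[
\frac1T\sum_{t\le T}\E M^n\one_{B_t}(S_t)\le\pi_0^{-n}\delta\quad\text{for all }n\ge0,
\]
then $\frac1T\sum_{t\le T}\E G_{B_t}(S_t)\le C\delta^\zeta$.
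\end{lem}
\begin{proof}
We may assume $\delta>0$. First let $\zeta\le\theta$, so that $\gamma\le\pi_0^\zeta$. By sublinearity, $G_B\le\sum_n\gamma^nM^n\one_B$. With $x_n=\pi_0^{-n}\delta$, the average is at most
\[
\sum_{n\ge0}\pi_0^{\zeta n}\min\{1,x_n\}=\delta^\zeta\sum_{n\ge0}\min\{x_n^{-\zeta},x_n^{1-\zeta}\}\le C\delta^\zeta.
\]

In the other two cases, fix $B$. Define $K$ with $f=G_B$ and with a policy $\pi$ that attains the maximum in \eqref{eq:G}. Splitting the integral according to whether $G_B(y)>G_B(s)$ gives $MG_B\le G_B+KG_B$. Hence $G_B\le H\one_B+HKG_B$. Iterating this, and using $G_B\le H$ and Lemma \ref{lem:ascent},
\[
G_B\le\sum_{n<N}H^{n+1}\min\{M^n\one_B,\Psi_n\}+H^{N+1}\Psi_N.
\]
This holds pointwise for every $B$, so it holds for the random sets. Average, and let $N\to\infty$. The result is at most
\[
\sum_{n\ge0}H^{n+1}\min\{\pi_0^{-n}\delta,\psi_n\}\le\delta^\zeta\sum_{n\ge0}H^{n+1}\pi_0^{-\zeta n}\psi_n^{1-\zeta}.
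\]
The last series converges because $\psi_n^{1/n}\to0$.
\end{proof}

Theorem \ref{thm:cover} follows by taking $B_t=B$ and $\delta=\mu(B)$, as \eqref{eq:is} permits.

\section{Proof of Theorem \ref{thm:offline}}\label{app:offline}

We first show that for a regular $\tau$ with index $p$ and any admissible $\zeta$,
\begin{equation}\label{eq:master}
\cR\le CT^{-\frac1{d+2}}+C\sum_{\ell\le\ell_T}h_\ell\,m(Th_\ell^{d+2})^\zeta.
\end{equation}

Let $\hat v=\max_aq(\cdot,a)$, so that $q=\hat\cT\hat v$. By \eqref{eq:tree}, $\hat v$ belongs to the class $\cV$ of functions $\cS\to[0,H]$ whose oscillation on each level $j$ cube is at most $2\Lambda h_j$, for all $j\ge0$. Fix $\kappa\in(1,p)$.

\begin{lem}\label{lem:net}
Let $0<h\le1\le\rho$ and $D(s)=(\norm s/\rho)^\kappa\one\{\norm s>\rho\}$. There is a set $\cV_0$ of measurable functions $\cS\to[0,H]$ with $\ln|\cV_0|\le C(\rho/h)^d$, such that every $v\in\cV$ satisfies $|v-v_0|\le\frac h4(1+D)$ for some $v_0\in\cV_0$. Moreover, $\E D(S_t)\le C\tau(\rho)$.
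\end{lem}
\begin{proof}
Within one level $0$ cube, round the infimum of $v$ on each level $j$ subcube meeting $\cS$ down to a multiple of $h_j$. Given the rounded value of the parent, there are $O(\Lambda)$ possibilities. Stopping at level $j$ gives accuracy $(2\Lambda+1)h_j$ with $e^{C2^{jd}}$ functions. Thus accuracy $\epsilon<H$ needs at most $e^{C\epsilon^{-d}}$ functions, and accuracy $\epsilon\ge H$ needs one.

On a level $0$ cube at distance $x$ from the origin, use $\epsilon=\frac h4\max\{1,x/\rho\}^\kappa$. Since $\kappa>1$, the sum of $\epsilon^{-d}$ over these cubes is at most $C(\rho/h)^d$. Finally, $\E D(S_t)\le\sum_{j\ge0}2^{(j+1)\kappa}\tau(2^j\rho)\le C\tau(\rho)$, since $\kappa<p$.
\end{proof}

\textbf{Step 1: bad cells contain few samples.} Fix $\ell\le\ell_T$, and write $h=h_\ell$ and $\delta_\ell=m(Th^{d+2})$. Choose $\rho\ge1$ with $\rho^d/(Th^{d+2})+\tau(\rho)\le2\delta_\ell$. Call a level $\ell$ cube, or a cell built on it, \emph{inner} if the cube meets $\{\norm s\le\rho\}$, and \emph{outer} otherwise. There are at most $C(\rho/h)^d\le CT\delta_\ell$ inner cells. Let $B_\ell$ be the union of all outer cells and of the inner cells that are bad for $\hat v$.

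On each bad inner cell $U$, let $\chi\in\{\pm1\}$ be the sign of $\sum_{t\in\cN(U)}\xi_t(\hat v)$. Let $\chi=0$ elsewhere, and put $N=\sum_{t\le T}|\chi(Z_t)|$. With $v_0$ from Lemma \ref{lem:net},
\[
hN\le\sum_t\chi(Z_t)\xi_t(\hat v)\le\sum_t\chi(Z_t)\xi_t(v_0)+\frac{hN}2+\frac h4\sum_t\big[D(S_{t+1})+PD(Z_t)\big].
\]
The pair $(\chi,v_0)$ has at most $e^{C(\rho/h)^d}$ possible values. Subtract $3hN/4$ from both sides and apply Lemma \ref{lem:max}(b). This gives $\E N\le C\rho^dh^{-d-2}+CT\tau(\rho)$. Adding the visits to outer cells,
\[
\E\sum_{t\le T}\one_{B_\ell}(Z_t)\le CT\delta_\ell.
\]

\textbf{Step 2: bad cells are hard to reach.} The set $B_\ell$ has at most $e^{CT\delta_\ell}$ possible values. Lemmas \ref{lem:random} and \ref{lem:cover} give
\[
\E\mu_T(M^n\one_{\bar B_\ell})\le C\pi_0^{-n}\delta_\ell,\qquad\E\mu_T(G_{\bar B_\ell})\le C\delta_\ell^\zeta.
\]
Under Assumption \ref{ass:mix}, every cube $X$ with $\mu(X)>0$ satisfies
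\[
\E(\mu(X)-2\mu_T(X))_+\le\E(\mu_T(X)-\mu(X))^2/\mu(X)\le C_m/T.
\]
Summing over the inner cubes gives $\E\mu(\bar B_\ell)\le\tau(\rho)+2\E\mu_T(\bar B_\ell)+C(\rho/h)^d/T\le C\delta_\ell$. By Theorem \ref{thm:cover} and Jensen's inequality, $\E\mu(G_{\bar B_\ell})\le C\delta_\ell^\zeta$ as well.

\textbf{Step 3: propagation of the residual.} By Lemma \ref{lem:tree}, $|q-\cT\hat v|\le b$. Since $Q^*=\cT V^*$ and $|\hat v-V^*|\le e_Q$, we have $e_Q\le b+\gamma Me_Q$. The function $|\hat v-V^{\hat\pi}|$ satisfies the same inequality, because $\hat v(s)=q(s,\hat\pi(s))$ and $V^{\hat\pi}(s)=\cT V^{\hat\pi}(s,\hat\pi(s))$. The map $f\mapsto b+\gamma Mf$ is a monotone contraction and $\Gamma\ge b+\gamma M\Gamma$, so both functions are at most $\Gamma$. Hence $e_Q+e_\pi\le3\Gamma$. Together with Step 2, this proves \eqref{eq:master} for both weightings.

\textbf{Step 4: evaluation of the sum.} For $x\ge1$, regularity gives $m(x)\le Cx^{-p/(p+d)}$. With $a=\zeta p/(p+d)$, the sum in \eqref{eq:master} is at most
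\[
CT^{-a}\sum_{\ell\le\ell_T}h_\ell^{1-a(d+2)}\le CT^{-\min\{a,\frac1{d+2}\}},
\]
with an extra factor $\ln T$ if $a=1/(d+2)$. Since $p>1$, we have $a>1/(d+2)$ for $\zeta$ close to one. A light tail is bounded by the regular tail $C\rho^{-2}$, and it makes every $\zeta<1$ admissible. This proves (a), and also (b) when $\theta\ge1$. For $\theta<1$, take $\zeta=\theta$.

Finally, $m(Th^{d+2})\le h^{-d-2}m(T)$ and $m(T)\ge1/T$. If $\theta<1/(d+2)$, then \eqref{eq:master} with $\zeta=\theta$ is therefore at most $Cm(T)^\theta$. \hfill$\square$

\section{Proof of Theorem \ref{thm:online}}\label{app:online}

The estimates $q_t$ vary with time, so we enclose the whole sequence between envelopes that have few possible values. For $\ell\le\ell_T$, set
\[
\rho_\ell=(Th_\ell^{d+2})^{\frac1{p+d}}\ge1,\qquad J_\ell=(\rho_\ell/h_\ell)^d,\qquad\delta_\ell=\rho_\ell^{-p}=\frac{J_\ell}{Th_\ell^2}.
\]
Since $p\ge2$, we have $J_\ell\le J_{\ell+1}\le2^dJ_\ell$. Define inner and outer cells with radius $\rho_\ell$. A \emph{schedule} of level $\ell$ assigns a time $t(U)\in\{1,\ldots,T\}$ to each inner cell. It defines sets $B_{\ell,t}$, consisting of all outer cells and the inner cells with $t\le t(U)$. There are at most $e^{CJ_\ell\ln T}$ schedules.

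\textbf{Step 1: envelopes.} Let $\Delta_t^0=H$ for all $t$. Given the functions $\Delta_t^i$, put
\[
v_t^{i,\pm}=\med(0,V^*\pm\Delta_t^i,H).
\]
For each inner cell $U$, let $t^i(U)$ be the last $t\le T$ at which $U$ is bad for $v_t^{i,+}$ or $v_t^{i,-}$, judged on the first $t-1$ transitions. The time $t=1$ always qualifies. These schedules define sets $B_{\ell,t}^i$, and hence functions $b_t^i$ by \eqref{eq:b}. Set
\[
\Delta_t^{i+1}=b_t^i+\gamma M\Delta_t^i.
\]
We claim that $\max_a|q_t-Q^*|(\cdot,a)\le\Delta_t^i$ for all $i$. This holds for $i=0$. If it holds for $i$, then $v_t^{i,-}\le\max_aq_t(\cdot,a)\le v_t^{i,+}$. Let $\hat\cT_t$ be the operator built from the first $t-1$ transitions. By monotonicity and Lemma \ref{lem:tree},
\[
q_t\le\hat\cT_tv_t^{i,+}\le\cT v_t^{i,+}+b_t^i\le Q^*+\Delta_t^{i+1}.
\]
The lower bound is symmetric, and the claim follows.

\textbf{Step 2: counting visits.} Fix $\ell$ and $i<i_T=\lceil H\ln T\rceil$. The sequence $(\Delta_t^i)_t$ is a deterministic function of the schedules of earlier rounds. Delete the indicator terms of levels above $\ell+j_0$ from all earlier $b_t^{i'}$. This changes $\Delta_t^i$ by at most $4\Lambda Hh_{\ell+j_0}\le h_\ell/4$, for a suitable constant $j_0$. Hence $(v_t^{i,\pm})_t$ is uniformly within $h_\ell/4$ of a member of a deterministic family whose log cardinality is at most
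\[
Ci_T\sum_{j\le\min\{\ell+j_0,\ell_T\}}J_j\ln T\le CJ_\ell\ln^3T.
\]

Let $N^i$ count the times $j$ at which $Z_j$ lies in an inner level $\ell$ cell $U$ with $j<t^i(U)$. Each inner cell is bad at time $t^i(U)$ for one of the two envelopes at that time. Sum the inequalities expressing this, and replace the envelopes by their approximations. We get
\[
h_\ell N^i\le\sum_{j\le T}\chi_j\xi_j(v_j)+h_\ell N^i/2,\qquad\sum_{j\le T}|\chi_j|=N^i.
\]
Here $\chi_j$ and $v_j$ are determined by $(j,Z_j)$, the member of the family, the schedule $t^i$, and a choice of envelope and sign for each inner cell. These data have at most $e^{CJ_\ell\ln^3T}$ values. Lemma \ref{lem:max}(b) gives $\E N^i\le CT\delta_\ell\ln^3T$.

\textbf{Step 3: propagation.} The sets $B_{\ell,t}=\bigcup_{i<i_T}B_{\ell,t}^i$ are given by the schedule $t(U)=\max_{i<i_T}t^i(U)$. A cell is visited at most $n+1$ times between $t(U)$ and $t(U)+n$. Therefore
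\[
\E\sum_{t\le T-n}\one_{B_{\ell,t}}(Z_{t+n})\le T\tau(\rho_\ell)+\sum_{i<i_T}\E N^i+C(n+1)J_\ell.
\]
For $n\le\log_2T$, Lemma \ref{lem:random} now gives
\[
\frac1T\sum_{t\le T}\E M^n\one_{\bar B_{\ell,t}}(S_t)\le C\pi_0^{-n}\delta_\ell\ln^4T.
\]
For larger $n$ this bound is trivial, since $\delta_\ell\ge1/T$. Define $\Gamma_t$ by \eqref{eq:b} with the sets $B_{\ell,t}$. By induction, $\Delta_t^i\le\Gamma_t+\gamma^iH$ for $i\le i_T$, and $\gamma^{i_T}\le1/T$. By Lemma \ref{lem:cover}, the average error is at most
\[
CT^{-\frac1{d+2}}+C\sum_{\ell\le\ell_T}h_\ell(\delta_\ell\ln^4T)^\zeta.
\]
Evaluating the sum as in Step 4 of Appendix \ref{app:offline} finishes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Label the actions $1,\ldots,|\cA|$. In each family below only the rewards are unknown. Thus the law of the \emph{design}, meaning the sequence of states and actions, does not depend on the parameter.

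\subsection{Proof of part (a)}
This is the usual hypercube argument. Let all states be independent and uniform on $I_0=[-\frac12,\frac12]^d$, with uniform actions and $N(0,\sigma^2)$ noise. Divide $I_0$ into cubes $X_j$ of side $h=1/\lceil T^{1/(d+2)}\rceil$. For independent uniform signs $u_j$, let
\[
r(s,1)=\tfrac12+c_1u_j\,\mathrm{dist}(s,\partial X_j)\quad\text{on }X_j,\qquad c_1=\min\{1/2,\sigma/2,L_r/8\}.
\]
All other rewards equal $1/2$.

Let $S$ be either some $S_t$ or an independent uniform point. With probability at least $2^{-d-1}$, it lies at distance at least $h/4$ from the boundary of its cube, and this cube contains at most $1+2Th^d$ samples. Given such $S$ and design, and the other signs, the Kullback--Leibler divergence between the two signs of this cube is at most $3c_1^2/(2\sigma^2)\le3/8$. By Pinsker's inequality, every guess of the sign errs with probability at least $1/4$.

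For $a\ne1$, we have $Q^*(S,1)-Q^*(S,a)=r(S,1)-1/2$. Guessing from the sign of $q(S,1)-q(S,2)$, or from the action of $\hat\pi$ at $S$, shows that both risks are at least $ch$.

\subsection{A packed combination lock}
Let $D_0=\max\{2,16/C_p\}$. List the points of $D_0\mathbb{Z}^d$ as $x_0=0,x_1,\ldots$ in order of nondecreasing norm, so that $\norm{x_i}\le D_0i^{1/d}$. The construction has parameters $n\ge2$, $k\ge1$, $\beta\in(0,1]$ and $c_0\in(0,1/12]$. Define
\[
I_i=x_{2i}+I_0\quad(1\le i<n),\qquad E_j=x_{2j-1}+I_0\quad(1\le j\le k),\qquad I_n=\bigcup_{j\le k}E_j.
\]
For $1\le i<n$, the box $I_i$ lies within radius $3D_0i^{1/d}$. The set $I_n$ lies within radius $3D_0k^{1/d}$.

Under action $1$, the chain moves from $I_0$ to $I_1$ with probability $c_0$, and from $I_i$ to $I_{i+1}$ with probability $\beta$ for $1\le i<n$. Otherwise it stays in its box. All other actions, and all actions in $I_n$, lead to $I_0$. The next state is always uniform on its destination. For $u\in[-1,1]^k$, the mean reward on $E_j$ is $c_1(1+u_j)$ for action $1$ and $c_1(1-u_j)$ for the other actions. It is zero on $I_0,\ldots,I_{n-1}$. Observed rewards take values in $\{0,2c_1\}$ and are independent given the design and $u$.

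To extend the model to $\mathbb{R}^d$, give the box with center $x$ the weight
\[
\med\big(0,\ (D_0-2\norm{s-x})/(D_0-1),\ 1\big).
\]
At a state $s$, use the kernel and reward of each box with its weight. With the remaining weight, move to $I_0$ with zero reward. At most one weight is positive at any point, and each is $4/D_0$-Lipschitz. The kernel is therefore $16/D_0$-Lipschitz, and the reward is $8c_1$-Lipschitz.

The behavior policy plays action $1$ with probability $\pi_0$ and the other actions with equal probabilities. Assumption \ref{ass:main} holds. Start the chain from its stationary law $\mu$. It resets to the uniform law on $I_0$ with probability at least $1/2$ at each step. The covariance of $\one_B$ at lag $j$ is thus at most $2^{-j}\mu(B)$, so Assumption \ref{ass:mix} holds with $C_m=3$. Put
\[
\lambda=\frac{\pi_0\beta}{1-\pi_0+\pi_0\beta}\le\min\{\pi_0,\beta\},\qquad\bar\gamma=\frac{\gamma\beta}{1-\gamma+\gamma\beta}.
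\]
The balance equations give
\begin{equation}\label{eq:mass}
\mu(I_i)\le c_0\lambda^{i-1}\quad(1\le i\le n),\qquad\mu(I_0)\ge1-2c_0.
\end{equation}

\begin{lem}\label{lem:lock}
If $T\lambda^{n-1}\le k$, then over this family the minimax policy risk is at least $c\,c_0\bar\gamma^{n-1}$, and the minimax estimation risk is at least $c\,c_0\bar\gamma^{n-1}/\ln(2k)$. This holds for both weightings, with $c$ depending only on $c_1$ and $\gamma$.
\end{lem}
\begin{proof}
Under action $1$, the expected discount accumulated on the way from $I_0$ to $I_n$ is
\[
g=\frac{\gamma c_0}{1-\gamma+\gamma c_0}\,\bar\gamma^{n-1}\ge\gamma c_0\bar\gamma^{n-1}.
\]
Let $\bar r(\pi)$ be the mean reward of a stationary policy $\pi$ at a uniform point of $I_n$. If $\pi$ plays action $1$ on $I_0,\ldots,I_{n-1}$, its value on $I_0$ is $g\bar r(\pi)/(1-\gamma g)$. Its values are nonnegative and nondecreasing along the lock, so a reset is never an improvement. The same expression is therefore an upper bound for every $\pi$. Consequently, on $I_0$,
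\begin{equation}\label{eq:value}
V^*=Q^*(\cdot,1)=\frac{g\bar r^*}{1-\gamma g},\qquad e_\pi\ge g\big(\bar r^*-\bar r(\hat\pi)\big),\qquad\bar r^*=c_1\Big(1+\frac1k\sum_{j\le k}|u_j|\Big).
\end{equation}
Let $\Omega$ be the event that $\mu_T(I_0)\ge1/2$ and that $I_n$ is visited at most $k/2$ times up to time $T$. By \eqref{eq:mass} and Markov's inequality, $\Prob(\Omega)\ge1-6c_0\ge1/2$.

\emph{Policy risk.} Let the $u_j$ be independent uniform signs. On $\Omega$, at least half of the boxes $E_j$ are unvisited. On these boxes every action has posterior mean reward $c_1$, while the best action earns $2c_1$. Thus $\bar r^*-\bar r(\hat\pi)$ has conditional mean at least $c_1/2$ given the design. By \eqref{eq:value}, the risk is at least $gc_1/8$.

\emph{Estimation risk.} We use \cite[Lemma 1]{cai}, together with Bernstein's theorem on polynomial approximation of $|x|$ quoted there. For every even $J\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $J$ and $\int|x|d\nu_1-\int|x|d\nu_0\ge c/J$, for an absolute constant $c$.

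Let $J$ be the least even integer with $J\ge\log_2(2k)$. Given which set $I_i$ is occupied at each time, the visited boxes $E_j$ are independent and uniform. Conditionally on $\Omega$, some box is therefore visited $J$ or more times with probability at most $k2^{-J}\le1/2$.

Fix a design in $\Omega$ for which this does not happen. The likelihood of the rewards is a product over $j$ of polynomials in $u_j$ of degree at most $J$. Hence the rewards have the same law under the priors $\nu_0^{\otimes k}$ and $\nu_1^{\otimes k}$. For $s\in I_0$, the estimate $q(s,1)$, which we may truncate to $[0,H]$, has the same mean under both priors. By \eqref{eq:value}, the means of $Q^*(s,1)$ differ by at least $cg/J$. The two expected errors at $s$ thus sum to at least $cg/J$. Such designs have probability at least $1/4$, and $I_0$ has weight at least $1/2$. The claim follows.
\end{proof}

\subsection{Proof of part (b)}
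Choose $\beta$, independently of $\gamma$, so that $\tau(\rho)\ge c\lambda^{(\rho/3D_0)^d}$ for all $\rho\ge1$. If $\ln(1/\tau(\rho))=O(\rho^d)$, every small $\beta$ works, since $\lambda\le\beta$. If it is $o(\rho^d)$, then $\beta=1$ works.

Let $k$ be the largest integer with $k/T\le\tau(3D_0k^{1/d})$. As $T\to\infty$, we have $k\to\infty$ and $k/T\to0$. Taking $\rho=3D_0(k+1)^{1/d}$ in the definition of $m$ shows that $m(T)\le Ck/T$. Let $n\ge2$ be the least integer with $\lambda^{n-1}\le k/T$.

We check Assumption \ref{ass:tail}. By \eqref{eq:mass}, the boxes $I_i$ with $i<n$ that reach beyond radius $\rho\ge1$ have total mass at most $2c_0\lambda^{(\rho/3D_0)^d-1}$. This is at most $\tau(\rho)/2$ when $c_0$ is a small constant. The set $I_n$ reaches beyond $\rho$ only if $\rho<3D_0k^{1/d}$, and then its mass is at most $c_0k/T\le\tau(\rho)/2$.

By Bernoulli's inequality, $1/\bar\gamma=1+\frac{1-\gamma}{\gamma\beta}\le\gamma^{-1/\beta}$. Hence $\bar\gamma\ge\pi_0^{\theta/\beta}\ge\lambda^{\theta/\beta}$, and
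\[
\bar\gamma^{n-1}\ge(\lambda k/T)^{\theta/\beta}\ge c\,m(T)^{\theta/\beta}.
\]
Lemma \ref{lem:lock} gives both bounds.

\subsection{Proof of part (c)}
Since $\tau$ is not light, there are $\kappa>0$ and arbitrarily large $\rho$ with $\tau(\rho)\ge e^{-\kappa\rho^d}$. For each such $\rho$, take
\[
k=1,\quad\beta=1-\gamma,\quad n=\lfloor(\rho/3D_0)^d\rfloor,\quad c_0=e^{-\kappa\rho^d}/12,\quad T=\lfloor H^{n-1}\rfloor.
\]
All boxes lie within radius $\rho$, and the mass outside $I_0$ is at most $2c_0\le\tau(\rho)$. Since $\tau$ is nonincreasing, Assumption \ref{ass:tail} holds. Moreover, $T\lambda^{n-1}\le1$ and $\bar\gamma=\gamma/(1+\gamma)\ge1/3$. By Lemma \ref{lem:lock}, both risks are at least $ce^{-C_0n}$, with $C_0=\kappa(3D_0)^d+\ln3$. Since $n\le2+\ln T/\ln H$, this is at least $cT^{-C_0/\ln H}$. \hfill$\square$

\end{document}
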